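\documentclass[11pt,leqno,oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[width=6.5in,height=8.7in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pn}{\mathcal{P}_n}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\MO}{MO}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\vol}{vol}

\title[Small scale equidistribution]{Small scale equidistribution of mass and zeros for random polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Random polynomial, small scale equidistribution, equilibrium measure, Bergman function, bounded mean oscillation}
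\subjclass[2020]{32A60, 32A25, 32U15, 60F15}

\begin{document}

\begin{abstract}
We study random linear combinations, with iid coefficients, of orthonormal polynomials of degree at most $n$ on $\C^m$ for a $\mathscr C^{1,1}$ weight of superlogarithmic growth. For centered coefficients of unit variance, and radii $r_n\le1$ such that $n^mr_n^{2m}/\log n$ is monotone, we give a necessary and sufficient condition for the masses to equidistribute almost surely, for every choice of bases, uniformly on all balls of radius at least $r_n$. The coefficients are subgaussian exactly when every scale $r_n\gg n^{-1/2}(\log n)^{1/(2m)}$ is reached. For every nonconstant coefficient law with a finite moment of some positive order, we show that almost surely the logarithm of the modulus differs from $n$ times the extremal function by $O(\log n)$ in BMO on compact sets. Hence the zero currents converge at the rate $\log n/n$, and they equidistribute on all scales $r_n\gg\sqrt{\log n/n}$. In general neither this rate nor this scale can be improved.
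\end{abstract}
\maketitle

\section{Introduction}

Fix a weight $\varphi:\C^m\to\R$ of class $\mathscr C^{1,1}$, that is, with locally Lipschitz gradient, such that for some $\epsilon_0>0$
\begin{equation}\label{growth}
\varphi(z)\ge(1+\epsilon_0)\log|z|\quad\text{when $|z|$ is large}.
\end{equation}
Write $\pn$ for the polynomials of degree at most $n$, put $d_n=\dim\pn$, and let $dV$ be Lebesgue measure. For large $n$ the formula
$$\|p\|_n^2=\int_{\C^m}|p|^2e^{-2n\varphi}\,dV$$
makes $\pn$ a Hilbert space. Choose an orthonormal basis (ONB) $\{P^n_j\}$ of each $\pn$, and let $c^n_j$, for all $n$ and $j$, be independent copies of a real or complex random variable $\xi$. The \emph{random polynomials} and their \emph{masses} are
$$f_n=\sum_{j=1}^{d_n}c^n_jP^n_j,\qquad M_n=\frac1{d_n}|f_n|^2e^{-2n\varphi}\,dV.$$
Let $\varphi_e$ be the weighted extremal function (see \S\ref{basic}) and let $\mu=(dd^c\varphi_e)^m$ be the equilibrium measure. We take $dd^c=\frac i\pi\partial\bar\partial$, so that $\mu$ has mass one.

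Bayraktar \cite[Theorem 1.1]{Bay20} showed that if $\xi$ is subgaussian with mean zero and variance one, then almost surely $M_n\to\mu$ and $\frac1n[Z_{f_n}]\to dd^c\varphi_e$ weakly. These statements concern sets of fixed size. We determine how far they persist on shrinking balls. For the mass, the answer is an exact relation between the radius and the tail of $\xi$.

\begin{thm}\label{mass}
Let $\varphi$ be a $\mathscr C^{1,1}$ weight satisfying \eqref{growth}, and let $\E\xi=0$, $\E|\xi|^2=1$. Let $0<r_n\le1$, put $N_n=n^mr_n^{2m}$, and assume that $N_n/\log n$ is eventually monotone. The following are equivalent.
\begin{itemize}
\item[(a)] For every choice of the orthonormal bases, almost surely
\begin{equation}\label{small}
\sup_{x\in\C^m}\ \sup_{r\ge r_n}\ \frac{|M_n(B(x,r))-\mu(B(x,r))|}{r^{2m}}\longrightarrow0.
\end{equation}
\item[(b)] $N_n/\log n\to\infty$, and
\begin{equation}\label{tail}
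\sum_nn^m\,\Prob\big[|\xi|^2>\epsilon N_n\big]<\infty\quad\text{for every }\epsilon>0.
\end{equation}
\end{itemize}
\end{thm}

The balls in \eqref{small} may meet the boundary of the support of $\mu$, about which nothing is assumed. We call $\xi$ \emph{subgaussian} if $\E e^{t|\xi|^2}<\infty$ for some $t>0$.

\begin{cor}\label{cor}
Let $\varphi$ and $\xi$ be as in Theorem \ref{mass}.
\begin{itemize}
\item[(i)] If $r_n=n^{-\alpha}$ with $0\le\alpha<\frac12$, then {\rm(a)} holds if and only if $\E|\xi|^{(2+2/m)/(1-2\alpha)}<\infty$.
\item[(ii)] Property {\rm(a)} holds for every sequence $r_n\le1$ with $r_n\sqrt n/(\log n)^{1/(2m)}\to\infty$ if and only if $\xi$ is subgaussian.
\end{itemize}
\end{cor}

For the zeros much less is required of $\xi$. Let $u_E$ denote the Lebesgue mean of a function $u$ over a set $E$, and let $\MO_E(u)$ be the mean of $|u-u_E|$ over $E$.

\begin{thm}\label{zeros}
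Let $\varphi$ be a $\mathscr C^{1,1}$ weight satisfying \eqref{growth}, and assume that $\xi$ is not almost surely constant. Given a compact set $K\subset\C^m$ and $A>0$, there are $C$ and $n_0$ such that for $n\ge n_0$ and every ONB, with probability at least $1-n^{-A}$, we have $f_n\not\equiv0$ and
\begin{equation}\label{bmo}
\sup_{B(x,r)\subset K}\MO_{B(x,r)}\big(\log|f_n|-n\varphi_e\big)\le C\big(\log n+\log^+\max_j|c^n_j|\big).
\end{equation}
If moreover $\E|\xi|^\gamma<\infty$ for some $\gamma>0$, there is a constant $C'$ such that almost surely, for all large $n$,
\begin{equation}\label{rate}
\Big|\Big\langle\frac1n[Z_{f_n}]-dd^c\varphi_e,\Phi\Big\rangle\Big|\le C'\,\frac{\log n}{n}\,r^{2m}\,\|dd^c\Phi\|_\infty
\end{equation}
for all balls $B(x,r)\subset K$ and all smooth $(m-1,m-1)$-forms $\Phi$ supported in $B(x,r)$.
\end{thm}

If the coefficients of $\Phi$ are fixed test functions of $(z-x)/r$, the right side of \eqref{rate} is $r^{2m}\,O(\log n/(nr^2))$. So the zeros equidistribute on every scale $r\gg\sqrt{\log n/n}$, both on and off the support of $\mu$. Examples \ref{ex1} and \ref{ex2} show that in every dimension the rate $\log n/n$ and this scale are optimal under the hypotheses of the theorem. Where the density of $\mu$ is bounded below, the zeros also equidistribute on the scales of Theorem \ref{mass}, which can be smaller if $m\ge2$ (Theorem \ref{bulk}).

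Equidistribution of zeros of Gaussian holomorphic sections was proved by Shiffman and Zelditch \cite{SZ}. The rate $\log n/n$ for unitarily invariant ensembles is due to Dinh and Sibony \cite{DS}, and to Dinh, Ma and Marinescu \cite{DMM} for H\"older weights. The methods of \cite{Bay16,BCM} cover many other laws, but they need logarithmic moments of all linear forms in the coefficients, which excludes atoms. Discrete laws are treated, under various hypotheses and without a rate, in \cite{BD,BBL,Bay20,BB2}. Finer results for such laws are known for special bases in one variable, for instance the logarithmic integrability theorem of Nazarov, Nishry and Sodin \cite{NNS} and the local universality theorems of Tao and Vu \cite{TV}. Theorem \ref{zeros} obtains the Gaussian rate, localized to every ball, for arbitrary bases and with atoms allowed. Unlike the passage from mass to zeros in \cite[Theorem 2.4]{Bay20} and \cite[Theorem 1.2]{BB2}, it does not require $\mu$ to be carried by the interior of its support.

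The link between mass and zeros comes from Nonnenmacher and Voros \cite{NV} and from \cite{SZ}. The closest predecessor of Theorem \ref{mass} is a recent theorem of Bayraktar and Bojnik \cite[Theorem 1.1]{BB2}; see also \cite{BB1}. For centered coefficients of unit variance, they prove that $M_n\to\mu$ weakly almost surely if and only if $\E|\xi|^{2+2/m}<\infty$. This exponent is the endpoint $\alpha=0$ of Corollary \ref{cor}(i). Their setting, that of big line bundles with continuous metrics, is more general than ours, and their converse holds for each basis, whereas ours uses suitably chosen bases. Their theorem concerns sets of fixed size. Shrinking balls were studied for spherical or Gaussian random waves by Han and Tacy \cite{HT} and de Courcy-Ireland \cite{dCI}, and on logarithmic scales for quantum ergodic sections by Chang and Zelditch \cite{CZ}. Condition (b) is analogous to the conditions in strong laws for moving averages \cite{ER,CR}.

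The paper is organized as follows. In \S\ref{S2} we prove two deterministic results: convergence of the Bergman measure on every scale $r\gg n^{-1/2}$, and an interpolation lemma on complex lines. In \S\ref{S3} we prove a concentration inequality for quadratic forms and deduce Theorem \ref{mass}. In \S\ref{S4} we prove Theorem \ref{zeros}, by using an obstacle problem to count the linear conditions that a large oscillation of $\log|f_n|-n\varphi_e$ imposes on the coefficients. In \S\ref{S5} we treat zeros in the bulk.

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. They never depend on $n$ or on the bases.

\section{Local Asymptotics of Weighted Polynomials}\label{S2}

\subsection{Extremal Function and Bergman Function}\label{basic}
The function $\varphi_e$ is the supremum of all plurisubharmonic (psh) $v\le\varphi$ with $v\le\log^+|z|+O(1)$. We use the following facts from \cite[Appendix B]{ST} and \cite[Proposition 2.1 and its proof]{Ber}. The function $\varphi_e$ is psh, of class $\mathscr C^{1,1}$, and globally Lipschitz. The difference $\varphi_e-\frac12\log(1+|z|^2)$ is bounded. The measure $\mu$ has bounded density and is carried by the compact set $\{\varphi=\varphi_e\}$. By Liouville's theorem,
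\begin{equation}\label{liou}
p\text{ entire},\quad\int|p|^2e^{-2n\varphi_e}dV<\infty\quad\Longrightarrow\quad p\in\pn.
\end{equation}

The Bergman function $B_n=\sum_j|P^n_j|^2e^{-2n\varphi}$ is, at each point, the maximum of $|p|^2e^{-2n\varphi}$ over the unit vectors $p\in\pn$. The same extremal property holds for the Bergman function of any subspace. Put $\beta_n=d_n^{-1}B_n\,dV$, a probability measure.

For $z$ in a fixed compact set, $n\varphi$ is within $O(1)$ of an affine function on $B(z,n^{-1/2})$. The submean inequality therefore gives
\begin{equation}\label{submean}
|p(z)|^2e^{-2n\varphi(z)}\le Cn^m\int_{B(z,n^{-1/2})}|p|^2e^{-2n\varphi}\,dV.
\end{equation}
Using this on $\{\varphi=\varphi_e\}$ together with the domination principle, as in \cite[Lemma 3.3]{Ber}, we get on all of $\C^m$
\begin{equation}\label{upper}
|p|\le Cn^{m/2}\|p\|_n\,e^{n\varphi_e}\quad(p\in\pn),\qquad B_n\le Cn^me^{-2n(\varphi-\varphi_e)}.
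\end{equation}
By \eqref{growth} there is then a closed ball $K_0\supset\{\varphi=\varphi_e\}$ with
\begin{equation}\label{tight}
\int_{\C^m\setminus K_0}B_n\,dV\le e^{-n}.
\end{equation}

\subsection{The Bergman Measure on Small Balls}
Berman \cite[Theorem 3.4]{Ber} proved that $\beta_n\to\mu$ by combining a pointwise upper bound with the equality of the total masses. On a small ball the total mass gives no information, so we need local bounds from both sides.

\begin{prop}\label{weyl}
If $nr_n^2\to\infty$, then
$$\sup_{x\in\C^m}\ \sup_{r\ge r_n}\ r^{-2m}\,|\beta_n(B(x,r))-\mu(B(x,r))|\longrightarrow0.$$
\end{prop}

A \emph{zoom} is a sequence of triples $(n,x,r)$ in which $x$ and $r$ stay bounded and $k:=nr^2\to\infty$. We usually omit the index of the sequence. Put
$$\hat\beta(E)=r^{-2m}\beta_n(x+rE),\qquad\hat\mu(E)=r^{-2m}\mu(x+rE).$$
These measures have uniformly bounded densities, so their weak convergence implies convergence on every bounded Borel set. We first treat zooms with a quadratic limit.

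\begin{lem}\label{model}
Let $q\ge0$ be a Hermitian quadratic form on $\C^m$. Suppose that along a zoom there are holomorphic polynomials $G$ such that both
$$\psi(w)=k^{-1}\big(n\varphi(x+rw)-\re G(w)\big),\qquad\chi(w)=k^{-1}\big(n\varphi_e(x+rw)-\re G(w)\big)$$
tend to $q/2$ locally uniformly. If $\hat\beta\to b\,dV$ for a constant $b$, then $b\,dV=(\frac12dd^cq)^m$.
\end{lem}

\begin{proof}
We must show that $b\vol\{q\le1\}=1$ if $q$ is definite, and that $b=0$ otherwise. The map $p\mapsto r^mp(x+rw)e^{-G(w)}$ is an isometry of $\pn$ onto a space $\mathcal H\subset L^2(e^{-2k\psi}dV)$ of entire functions. For any ONB $\{F_j\}$ of $\mathcal H$,
\begin{equation}\label{trace}
\hat\beta(E)=\frac1{d_nr^{2m}}\sum_j\int_E|F_j|^2e^{-2k\psi}dV,\qquad d_nr^{2m}\sim\frac{k^m}{m!}\sim d_{\lfloor k\rfloor}.
\end{equation}

\emph{Upper bound.} Fix a definite Hermitian form $q'\ge q$. The subspace $\mathcal Z\subset\mathcal H$ of functions vanishing at $0$ to order greater than $k$ has codimension at most $d_{\lfloor k\rfloor}$. Let $F\in\mathcal Z$ be a unit vector. The submean inequality on balls of radius $1/k$ gives $|F|^2\le e^{k+o(k)}$ on $\{q'=1\}$. By the Schwarz lemma,
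$$|F|^2e^{-2k\psi}\le\exp\big(k(\log q'+1-q+o(1))\big)\quad\text{on }\{q'\le1\},$$
uniformly in $F$. The Bergman function of $\mathcal Z$ obeys the same bound. Hence \eqref{trace} gives $b\vol(E)\le1$ for every compact $E\subset\{q'\le1\}$ on which $\log q'+1-q<0$. If $q$ is definite, take $q'=q$ and $E=\{q\le a\}$ with $a\uparrow1$, to get $b\vol\{q\le1\}\le1$. Otherwise take $q'=q+\epsilon|w|^2$ and $E=\{q'\le e^{-2}\}$. Then $\vol(E)\to\infty$ as $\epsilon\to0$, so $b=0$.

\emph{Lower bound.} Let $q$ be definite and fix $a>1$. There is $\gamma\in(0,1)$ such that, for large $k$, every $Q\in\mathcal P_{\lfloor k\rfloor}$ with $\int|Q|^2e^{-kq}dV=1$ satisfies
$$\int_{\{q\ge a\}}|Q|^2e^{-kq}dV\le e^{-\gamma k}.$$
Indeed, the homogeneous components of $Q$ are orthogonal on the level sets of $q$. For the component of degree $j\le k$, the proportion of mass in $\{q\ge a\}$ is the probability that a Gamma variable of shape $j+m$ exceeds $ak$.

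Put $\delta=\gamma/(4a^3)$, and define
$$\Psi=\max\Big\{\chi,\ \tfrac12\big(q+\delta(a^3-q)\big)\Big\}\ \text{ on }\{q<a^4\},\qquad\Psi=\chi\ \text{ elsewhere}.$$
Far along the zoom, the maximum equals $\chi$ near $\{q=a^4\}$, so $\Psi$ is psh on $\C^m$. Near $\{q\le a^2\}$ it equals the second function, which is strictly psh and at least $q/2$ there. Also $\Psi\le\chi+\gamma/4$ everywhere.

Let $\theta$ be a smooth cutoff equal to $1$ on $\{q\le a\}$ and supported in $\{q<a^2\}$. Let $v$ be the solution of $\bar\partial v=Q\bar\partial\theta$ of least norm in $L^2(e^{-2k\Psi}dV)$; it depends linearly on $Q$. H\"ormander's estimate for a psh weight needs strict positivity only near the support of the data \cite{Dem}. It gives $\int|v|^2e^{-2k\Psi}dV\le Ce^{-\gamma k}$ for $Q$ normalized as above. Since $\psi\ge\chi$,
$$\int|v|^2e^{-2k\psi}dV\le\int|v|^2e^{-2k\chi}dV\le Ce^{-\gamma k/2},\qquad\text{while}\quad\int|\theta Q|^2e^{-2k\psi}dV\ge e^{-o(k)}.$$
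By \eqref{liou}, $\theta Q-v\in\mathcal H$. These functions form a subspace of dimension $d_{\lfloor k\rfloor}$, whose unit vectors have mass $1-o(1)$ in $\{q\le a^2\}$, uniformly. Now \eqref{trace} gives $b\vol\{q\le a^2\}\ge1$. Let $a\downarrow1$.
\end{proof}

The general case follows by zooming twice, a device from the theory of tangent measures \cite{Pr}.

\begin{proof}[Proof of Proposition \ref{weyl}]
Suppose that $|\hat\beta(B(0,1))-\hat\mu(B(0,1))|$ is bounded below along triples $(n_i,x_i,\rho_i)$ with $n_i\to\infty$ and $\rho_i\ge r_{n_i}$. The radii are bounded because $\beta_n$ and $\mu$ have mass one, and then the centers are bounded by \eqref{tight}. So we have a zoom.

Let $\chi_i(w)$ be $\rho_i^{-2}\varphi_e(x_i+\rho_iw)$ minus its affine Taylor polynomial at $0$. Along a subsequence, $\chi_i$ tends locally uniformly to a psh function $\chi_\infty$ of class $\mathscr C^{1,1}$, and $\hat\beta\to b\,dV$ for some $b\in L^\infty$. Then $\hat\mu=(dd^c\chi_i)^m\to(dd^c\chi_\infty)^m$. We get a contradiction by proving that $b\,dV=(dd^c\chi_\infty)^m$.

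Put $h_i(w)=\rho_i^{-2}(\varphi-\varphi_e)(x_i+\rho_iw)\ge0$. The second derivatives of $h_i$ are locally uniformly bounded. So for $w,w'$ in a compact set,
$$h_i(w)\le h_i(w)+h_i(2w'-w)\le2h_i(w')+C.$$
Along a further subsequence, $h_i$ therefore tends locally uniformly to a limit $h$ which is either identically $+\infty$ or of class $\mathscr C^{1,1}$. The density of $\hat\beta$ is at most $Ce^{-2kh_i}$ by \eqref{upper}, and $\hat\mu$ is carried by $\{h_i=0\}$. Hence both limit measures vanish on $\{h>0\}$.

Almost every $w_0\in\{h=0\}$ is a density point of this set, a Lebesgue point of $b$, and a point where the gradients of $h$ and $\chi_\infty$ are differentiable. At such a point
$$h(w_0+w)=o(|w|^2),\qquad\chi_\infty(w_0+w)=\re g(w)+\tfrac12q(w)+o(|w|^2),$$
where $g$ is a holomorphic polynomial and $q\ge0$ is Hermitian. Let $\epsilon_i\to0$ slowly enough. Then $(n_i,x_i+\rho_iw_0,\epsilon_i\rho_i)$ is a zoom that satisfies the hypotheses of Lemma \ref{model}, with this $q$ and the constant $b(w_0)$. Hence $b(w_0)\,dV=(\frac12dd^cq)^m$. The Monge--Amp\`ere measure of a $\mathscr C^{1,1}$ psh function is absolutely continuous, with density computed pointwise almost everywhere. So $b\,dV=(dd^c\chi_\infty)^m$.
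\end{proof}

\subsection{Interpolation on Lines}
A \emph{coordinate line} is a complex line parallel to a coordinate axis. We identify it with $\C$ by that coordinate. For a measure $\sigma$ on $\C$ put $U^\sigma(z)=\int\log|z-\zeta|\,d\sigma(\zeta)$.

We use the Ohsawa--Takegoshi theorem \cite{OT} in the following form. If $\psi$ is psh on $\C^l$, then every holomorphic function $h$ on $\{z_l=a\}$ for which the right side below is finite has an entire extension with
\begin{equation}\label{OT}
\int_{\C^l}\frac{|h|^2e^{-\psi}}{(1+|z_l-a|^2)^2}\,dV\le C\int_{\{z_l=a\}}|h|^2e^{-\psi}\,dV.
\end{equation}
Here $C$ is absolute, and for $l=1$ the last integral is the value at $a$. Extension from a single point was used for weighted polynomials in \cite[Theorem 3.7]{Ber}. Combining it with weighted Fekete points, we can interpolate at one point for each unit of Riesz mass, with a uniform bound.

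\begin{lem}\label{interp}
Let $K\subset\C^m$ be compact, $\ell$ a coordinate line, $F\subset\ell\cap K$ compact, and $k\ge1$ an integer. Let $W$ be a continuous subharmonic function on $\ell$ with $W\le(n-2m)\varphi_e$ and $dd^cW(F)\ge k$. Then there are $\zeta_1,\dots,\zeta_k\in F$ and $p_1,\dots,p_k\in\pn$ such that
$$p_j(\zeta_i)=\delta_{ij}\,e^{W(\zeta_j)},\qquad\|p_j\|_n\le C,$$
where $C$ depends only on $\varphi$ and $K$.
\end{lem}

\begin{proof}
Choose a measure $\sigma\le dd^cW$ of mass $k$ on $F$, and write $W=v+U^\sigma$ with $v$ subharmonic. Both summands are upper semicontinuous and their sum is continuous, so both are continuous. The set $F$ is infinite, since $\sigma$ has no atoms. Let $\zeta_0,\dots,\zeta_k\in F$ maximize
$$\prod_{i<j}|\zeta_i-\zeta_j|\prod_je^{-U^\sigma(\zeta_j)},$$
and let $L_j$ be the Lagrange polynomials of degree $k$ for these points. Maximality gives
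\begin{equation}\label{lagr}
|L_j|e^{-U^\sigma}\le e^{-U^\sigma(\zeta_j)}
\end{equation}
on $F$. The function $\log|L_j|-U^\sigma$ is subharmonic off $F$ and bounded near infinity. By the maximum principle, \eqref{lagr} holds on $\ell$.

By \eqref{OT} with $\psi=2v$, there is an entire function $h_j$ on $\ell$ with $h_j(\zeta_j)=e^{W(\zeta_j)}$ and
$$\int_\ell|h_j|^2e^{-2v}(1+|\zeta-\zeta_j|^2)^{-2}dV\le Ce^{2U^\sigma(\zeta_j)}.$$
Put $p_j=h_jL_j$. It has the required values. By \eqref{lagr} and the bound on $W$,
$$\int_\ell|p_j|^2e^{-2(n-2m)\varphi_e}(1+|\zeta-\zeta_j|^2)^{-2}dV\le C.$$
Extend $p_j$ to $\C^m$ by applying \eqref{OT} in the other $m-1$ variables, one at a time. At each step the factors $(1+|z_i-a_i|^2)^{-2}$ already present are included in the psh weight. Since $\zeta_j\in K$, we obtain
$$\int_{\C^m}|p_j|^2e^{-2(n-2m)\varphi_e}(1+|z|^2)^{-2m}dV\le C.$$
As $e^{-4m\varphi_e}\le C(1+|z|^2)^{-2m}$, this bounds $\int|p_j|^2e^{-2n\varphi_e}dV$. We conclude by \eqref{liou} and $\varphi_e\le\varphi$.
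\end{proof}

\section{Local Mass Asymptotics of Random Polynomials}\label{S3}

Let $X=(c^n_1,\dots,c^n_{d_n})$. For a Borel set $E$, let $A_E$ be the matrix of the Toeplitz operator with symbol $\one_E$. Thus
\begin{equation}\label{toep}
d_nM_n(E)=\langle A_EX,X\rangle,\qquad0\le A_E\le I,\qquad\Tr A_E=d_n\beta_n(E).
\end{equation}

\subsection{A Hanson--Wright Type Inequality}
We will truncate the coefficients at a level that grows with $n$. The Hanson--Wright inequality \cite{RV} involves the fourth power of the subgaussian norm, which would put $\Lambda^2$ in the exponent below. The sharp condition \eqref{tail} needs the first power. The proof starts with the decoupling used in \cite{RV}.

\begin{lem}\label{HW}
Let $Y=(Y_1,\dots,Y_d)$ have iid bounded centered complex entries with $\sigma^2=\E|Y_1|^2\le1$. Let $\epsilon,\Lambda\in(0,1]$ and suppose that
\begin{equation}\label{ui}
\E\big[|Y_1|^2(e^{\Lambda|Y_1|^2}-1)\big]\le\epsilon/4.
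\end{equation}
If $A$ is Hermitian, $0\le A\le I$ and $\Tr A\le N$, then
$$\Prob\big[|\langle AY,Y\rangle-\sigma^2\Tr A|>\epsilon N\big]\le4\exp(-\epsilon^2\Lambda N/2048).$$
\end{lem}

\begin{proof}
Write $\langle AY,Y\rangle=D+S$ with $D=\sum_ja_{jj}|Y_j|^2$. From $e^x\le1+x+|x|(e^{|x|}-1)$, \eqref{ui} and $0\le a_{jj}\le1$, we get
\begin{equation}\label{diag}
\E e^{s(D-\E D)}\le e^{|s|\epsilon N/4}\qquad(|s|\le\Lambda).
\end{equation}
Thus $\Prob[|D-\E D|>\epsilon N/2]\le2e^{-\epsilon\Lambda N/4}$.

Next, $e^x\le1+x+\frac12x^2e^{|x|}$ and $|\zeta Y_1|\le|\zeta|^2/(4\Lambda)+\Lambda|Y_1|^2$. Hence, for $\zeta\in\C$,
$$\E e^{\re(\zeta\overline{Y_1})}\le1+|\zeta|^2e^{|\zeta|^2/(4\Lambda)}\le e^{2|\zeta|^2/\Lambda}.$$
Let $Y'$ be an independent copy of $Y$. The sum $S$ is the average, over all subsets $\mathcal I$ of indices, of $4\re\sum_{i\in\mathcal I,\,j\notin\mathcal I}a_{ij}Y_j\overline{Y_i}$. Each of these terms has the law of the conditional expectation of $4\re\langle AY,Y'\rangle$ given $(Y_j)_{j\notin\mathcal I}$ and $(Y'_i)_{i\in\mathcal I}$. Put $\Theta(s)=\E e^{s\langle AY,Y\rangle}$, a finite nondecreasing function. Jensen's inequality and $A^2\le A$ give, for real $s$,
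\begin{equation}\label{off}
\E e^{sS}\le\E e^{4s\re\langle AY,Y'\rangle}\le\E e^{32s^2|AY|^2/\Lambda}\le\Theta(32s^2/\Lambda).
\end{equation}
For $0\le s\le\Lambda/128$, the Cauchy--Schwarz inequality, \eqref{diag} and \eqref{off} yield
$$\Theta(s)^2\le\E e^{2sD}\,\E e^{2sS}\le e^{4sN}\Theta(128s^2/\Lambda)\le e^{4sN}\Theta(s).$$
So $\Theta(s)\le e^{4sN}$ in this range. Now \eqref{off} with $s=\pm\epsilon\Lambda/512$ gives
$$\Prob[|S|>\epsilon N/2]\le2\exp\big(-|s|\epsilon N/2+128s^2N/\Lambda\big)=2\exp(-\epsilon^2\Lambda N/2048).$$
Adding the bounds for $D$ and $S$ proves the lemma.
\end{proof}

\subsection{Mass Equidistribution on Small Balls}

\begin{proof}[Proof of Theorem \ref{mass}, {\rm(b)}$\Rightarrow${\rm(a)}]
Fix $\epsilon\in(0,1)$, and let $\kappa\ge1$ be a constant to be chosen. Put
$$\xi_n=\xi\,\one_{\{|\xi|^2\le N_n/\kappa\}},\qquad b_n=\E\xi_n,\qquad\Lambda_n=\frac{\kappa\log n}{2N_n}.$$
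From some index $n_1$ on, $N_n$ increases, $\Lambda_n\le1$, and $\Lambda_n$ decreases to $0$.

We first check \eqref{ui} for $\xi_n-b_n$ and $\Lambda_n$. Let
$$\nu=\min\{j\ge n_1:|\xi|^2\le N_j/\kappa\}.$$
By \eqref{tail}, $\E\nu^{m+1}<\infty$. If $\xi_n\ne0$ then $\nu\le n$. Hence in all cases
$$|\xi_n|^2\le N_\nu\le\nu^m,\qquad2\Lambda_n|\xi_n|^2\le2\Lambda_\nu N_\nu/\kappa=\log\nu.$$
Since $|b_n|\le1$, it follows that
$$|\xi_n-b_n|^2\big(e^{\Lambda_n|\xi_n-b_n|^2}-1\big)\le4e^2\nu^{m+1}.$$
The left side tends to $0$ pointwise. By dominated convergence, \eqref{ui} holds for large $n$. The variance of $\xi_n$ is at most $1$ and tends to $1$.

Let $Y$ be obtained from $X$ by truncating and centering each entry in this way. By \eqref{tail} and the Borel--Cantelli lemma, almost surely no entry is truncated for large $n$. In that case, using $\E\xi=0$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{XY}
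|X|^2\le d_nn^m,\qquad|X-Y|^2=d_n|b_n|^2\le d_n\Prob[|\xi|^2>N_n/\kappa]\longrightarrow0.
\end{equation}

Let $\mathcal B_n$ consist of the balls $B(x,r)$ with $x\in n^{-1}\mathbb Z^{2m}$, $|x|\le3n$ and $r\in n^{-1}\mathbb Z\cap[r_n/2,2n]$. There are $O(n^{4m+2})$ of them. By \eqref{upper}, each $B\in\mathcal B_n$ has $\Tr A_B\le N:=C_0n^mr^{2m}$ for a constant $C_0\ge1$, and $N\ge4^{-m}N_n$. The probability in Lemma \ref{HW} is therefore at most $4n^{-c\epsilon^2\kappa}$, with $c$ depending only on $m$. Choose $\kappa$ so large that these probabilities are summable over all $n$ and all $B\in\mathcal B_n$. With \eqref{XY}, we find that almost surely, for large $n$,
$$|\langle A_BX,X\rangle-\Tr A_B|\le2\epsilon N\quad\text{for all }B\in\mathcal B_n.$$
By \eqref{toep} and Proposition \ref{weyl}, for large $n$ this gives
\begin{equation}\label{net}
|M_n(B)-\mu(B)|\le C\epsilon r^{2m}
\end{equation}
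on $\mathcal B_n$, with $C$ independent of $\epsilon$.

Any ball $B=B(x,r)$ with $|x|\le2n$ and $r_n\le r\le n$ lies between two balls of $\mathcal B_n$ with radii $r+O(1/n)=r(1+o(1))$. Since $\mu$ has bounded density, \eqref{net} extends to $B$. If $r>n$, then \eqref{net} follows from $M_n(\C^m)\le n^m$. If $r_n\le r\le n$ and $|x|>2n$, then $\mu(B)=0$ and $M_n(B)\le n^me^{-n}$ by \eqref{tight}, so \eqref{net} holds again. Let $\epsilon\to0$ along a sequence.
\end{proof}

\begin{rem}
The same argument with $N=d_n$ gives $M_n(E)-\beta_n(E)\to0$ almost surely for each fixed Borel set $E$. Hence $M_n(E)\to\mu(E)$ by \cite[Theorem 3.4]{Ber}. Thus, under (b), the restrictions of $M_n$ to the support of $\mu$ also converge weakly to $\mu$, which is the formulation used in \cite{Bay20}.
\end{rem}

\subsection{Necessity of the Conditions}

\begin{proof}[Proof of Theorem \ref{mass}, {\rm(a)}$\Rightarrow${\rm(b)}]
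On $\pn$ consider the norm $\|p\|_*=n^{-m/2}\max_{K_0}|p|e^{-n\varphi}$. We begin with two observations.

First, if (a) holds and $N_n\to\infty$, then for every choice of bases
\begin{equation}\label{sup}
\sum_n\Prob\big[\|f_n\|_*^2>\epsilon N_n\big]<\infty\quad\text{for every }\epsilon>0.
\end{equation}
Indeed, any ball $B(x,n^{-1/2})$ lies in a shell $B(y,r_n+2n^{-1/2})\setminus B(y,r_n)$, whose volume is $o(r_n^{2m})$. So \eqref{small} gives $M_n(B(x,n^{-1/2}))=o(r_n^{2m})$ uniformly in $x$. By \eqref{submean}, $\|f_n\|_*^2=o(N_n)$ almost surely. The $f_n$ are independent, so the second Borel--Cantelli lemma gives \eqref{sup}.

Second, there is $c_0>0$ such that every subspace of $\pn$ of dimension at least $d_n/2$ contains a unit vector $p$ with $\|p\|_*\ge c_0$. Indeed, by \eqref{tight} the Bergman function of the subspace has integral at least $d_n/4$ over $K_0$, so it is at least $c_0^2n^m$ somewhere in $K_0$.

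Assume (a), and suppose that $N_n/\log n$ does not tend to infinity. By monotonicity it is bounded. Property (a) persists when $r_n$ is increased, so we may assume $N_n=C\log n$. Choose $\omega\in\C$ with $|\omega|=1$ and $b>0$ such that $\pi_0=\Prob[\re(\omega\xi)\ge b]\in(0,1)$. Put $J=\lfloor\log n/\log(1/\pi_0)\rfloor$, and take $x\in K_0$ with $B_n(x)\ge c_0^2n^m$. After a unitary change of basis, $P^n_j(x)e^{-n\varphi(x)}$ equals $\sqrt{B_n(x)/J}$ for $j\le J$ and vanishes for $j>J$. Then
$$\Prob\big[\|f_n\|_*^2\ge c_0^2b^2J\big]\ge\pi_0^J\ge1/n,$$
which contradicts \eqref{sup}. Hence $N_n/\log n\to\infty$.

Next, apply the second observation to successive orthogonal complements. This produces an ONB with $\|P^n_j\|_*\ge c_0$ for $j\le d_n/2$. Let $\tilde f_n$, with coefficients $\tilde c^n_j$, be an independent copy of $f_n$. For independent symmetric random vectors $\eta_j$ in a normed space, L\'evy's inequality \cite[Proposition 2.3]{LT} states that $\Prob[\max_j\|\eta_j\|>t]\le2\Prob[\|\sum_j\eta_j\|>t]$. Therefore
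$$\Prob\Big[c_0\max_{j\le d_n/2}|c^n_j-\tilde c^n_j|>2t\Big]\le2\Prob\big[\|f_n-\tilde f_n\|_*>2t\big]\le4\Prob\big[\|f_n\|_*>t\big].$$
The left side is at least $c\min\{1,d_n\Prob[c_0|\xi-\tilde\xi|>2t]\}$, where $\tilde\xi$ is an independent copy of $\xi$. By \eqref{sup}, condition \eqref{tail} holds for $\xi-\tilde\xi$. Since $\Prob[|\xi-\tilde\xi|>t]\ge\frac34\Prob[|\xi|>t+2]$ and $N_n\to\infty$, it holds for $\xi$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) Here $N_n=n^{m(1-2\alpha)}$, so \eqref{tail} says that $|\xi|^{2/(m(1-2\alpha))}$ has a finite moment of order $m+1$.

(ii) The condition on $r_n$ means that $N_n/\log n\to\infty$. Let $\xi$ be subgaussian. Replacing $N_n/\log n$ by $\inf_{j\ge n}N_j/\log j$ only decreases $r_n$, and then (b) holds. Conversely, if $\xi$ is not subgaussian, then $\sum_nn^m\Prob[|\xi|^2>L\log n]$ diverges for every $L$. It still diverges when $L$ is replaced by a sequence $L_n$ increasing to infinity slowly enough. Then (a) fails for $N_n=L_n\log n$.
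\end{proof}

\section{Local Distribution of Zeros}\label{S4}

In this section $\xi$ is any nonconstant random variable. There are then $\rho_0>0$ and $\vartheta\in(0,1)$ with $\Prob[|\xi-a|\le\rho_0]\le\vartheta$ for all $a\in\C$. Put
$$u=\log|f_n|-n\varphi_e,\qquad H=C_1\big(\log n+\log^+\max_j|c^n_j|\big),$$
where $C_1\ge1$ is chosen, by \eqref{upper}, so that $u\le H$ on $\C^m$.

\subsection{Small Ball Probabilities}
The following is a quantitative form of Odlyzko's bound for the probability of lying in a subspace \cite{Od}.

\begin{lem}\label{ball}
Let $T$ be a $k\times d_n$ matrix. Suppose that each standard basis vector $e_j$ of $\C^k$ equals $Tv_j$ for some $v_j$ with $|v_j|\le R$. Then
$$\Prob\big[\|TX\|_\infty\le\rho_0/(kR\sqrt{d_n})\big]\le\vartheta^k.$$
\end{lem}

\begin{proof}
Let $T_{\mathcal I}$ be a $k\times k$ submatrix whose determinant has the largest modulus. By Cramer's rule, the entries of $T_{\mathcal I}^{-1}T$ have modulus at most $1$. So the entries of $T_{\mathcal I}^{-1}e_j=T_{\mathcal I}^{-1}Tv_j$ have modulus at most $R\sqrt{d_n}$. On the event in question we thus have $\|T_{\mathcal I}^{-1}TX\|_\infty\le\rho_0$. But $T_{\mathcal I}^{-1}TX$ is the sum of $(c^n_j)_{j\in\mathcal I}$ and a function of the other coefficients. Conditioning on the latter gives the bound.
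\end{proof}

\subsection{Mean Oscillation on a Line}
Fix a coordinate line $\ell$ and a closed square $Q\subset\ell$ of side $r$. We assume that $Q$ lies in a given compact subset of $\C^m$. Constants may depend on that set, but not on $\ell$ or $Q$. Put $s=r/n$ and $J=\lceil\log n\rceil$. For $a=(a_1,\dots,a_J)\in Q^J$ let
$$F=\bigcup_j\overline D(a_j,s),\qquad F_0=\bigcup_j\overline D(a_j,s/2),\qquad\Gamma(a)=\log\frac{2r}{\capa F_0},$$
where $D$ denotes a disc in $\ell$ and $\capa$ is logarithmic capacity. Both $Q$ and $F$ lie in the disc of radius $2r$ about the center of $Q$. In particular $\Gamma(a)\ge0$.

The next lemma says that if $u$ is very negative on these few small discs, then its mean over the whole square is very negative too.

\begin{lem}\label{key}
Fix $a\in Q^J$ and an integer $k\ge1$. With probability at least $1-\vartheta^k$, either $f_n|_\ell\equiv0$ or
\begin{equation}\label{harnack}
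u_Q\le\max_Fu+CH+Ck\,(1+\Gamma(a)).
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: an obstacle problem.} Let $V=n\varphi_e|_\ell$, and let $\theta$ be a Lipschitz function with $\one_{F_0}\le\theta\le\one_F$. For $t\ge0$ put
$$W_t=\sup\{v:\ v\text{ subharmonic on }\ell,\ v\le V-t\theta\},\qquad w_t=W_t-V.$$
The obstacle is globally Lipschitz. Translating competitors shows that $W_t$ is Lipschitz, and hence subharmonic. Since $V-t$ is a competitor, $-t\le w_t\le0$, and $w_t=-t$ on $F_0$.

The function $w_t$ is superharmonic off $F$. Indeed, near a point outside $F$ where $w_t<0$, the function $W_t$ is harmonic by Poisson modification. At a point where $w_t=0$, the supermean inequality is trivial. Both $dd^cW_t$ and $dd^cV$ have mass $n$. So $\lambda=dd^cw_t$ has total mass zero, and its total variation is at most $2\,dd^cW_t(F)$.

Let $\alpha$ be normalized area on $Q$, and $\alpha'$ the equilibrium measure of $F_0$. We claim that $|U^\alpha-U^{\alpha'}|\le C+\Gamma(a)$ on $\ell$. At distance at least $4r$ from the center of $Q$, the difference is at most $\log3$. At the remaining points both potentials are at most $\log6r$. Moreover $U^\alpha\ge\log r-C$, and $U^{\alpha'}\ge\log\capa F_0$ by Frostman's theorem \cite[Theorem 3.3.4]{Ran}. This proves the claim.

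A subharmonic function of logarithmic growth is, up to a constant, the integral of $\log(|z-\zeta|/(1+|\zeta|))$ against its Riesz measure. Applying this to $W_t$ and $V$, we obtain
\begin{equation}\label{meanw}
(w_t)_Q+t=\int w_t\,d(\alpha-\alpha')=\int(U^\alpha-U^{\alpha'})\,d\lambda\le C(1+\Gamma(a))\,dd^cW_t(F).
\end{equation}

\emph{Step 2: counting conditions.} Let $t_*$ be the least integer $t\ge0$ with $dd^cW_t(F)\ge2k$, and put $t_*=\infty$ if there is none. This number is not random. We claim that, with probability at least $1-\vartheta^k$, either $f_n|_\ell\equiv0$ or
\begin{equation}\label{depth}
\max_Fu>-t_*-C_2\log n.
\end{equation}
This is trivial if $t_*=\infty$. Otherwise $2k\le n$, and Lemma \ref{interp} applies to $W=(1-2m/n)W_{t_*}$. Lemma \ref{ball} then applies to the map $X\mapsto(f_n(\zeta_i)e^{-W(\zeta_i)})_{i\le k}$. So, with probability at least $1-\vartheta^k$, some $\zeta_i$ satisfies $\log|f_n(\zeta_i)|>W(\zeta_i)-C\log n$. Since $W\ge V-t_*-C$ on $F$, the claim follows.

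\emph{Step 3: comparison.} Assume \eqref{depth}, and put $t=\lfloor-\max_Fu-C_2\log n\rfloor$. Then $t<t_*$. If $t<0$, then \eqref{harnack} follows from $u\le H$. If $t\ge0$, then $u-H\le-t\theta$ on $\ell$. Thus $\log|f_n|-H$ is a competitor for $W_t$, that is, $u\le H+w_t$. Since $dd^cW_t(F)<2k$, inequality \eqref{meanw} gives
$$u_Q\le H-t+Ck(1+\Gamma(a)).$$
By the choice of $t$, this implies \eqref{harnack}.
\end{proof}

We want to place the points $a_j$ in a sublevel set of $u$, which is a random set. Choosing them at random achieves this with a probability that is small, but still much larger than $\vartheta^k$.

\begin{prop}\label{line}
If $f_n|_\ell\not\equiv0$, then $\MO_Q(u)\le Cn\log n$. Moreover, for every $A>0$ there is $C_A$ such that
$$\Prob\big[f_n|_\ell\not\equiv0\ \text{and}\ \MO_Q(u)>C_AH\big]\le n^{-A}.$$
\end{prop}

\begin{proof}
Write $f_n|_\ell=b\prod_j(z-z_j)$ with $b\neq0$ and at most $n$ factors. Let $L$ be the Lipschitz constant of $\varphi_e$, and put
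$$\tilde u(z)=\log|b|+\sum_j\log(|z-z_j|+s)-n\varphi_e(z)+Lr.$$
The mean of $\log(1+s/|z-z_j|)$ over $Q$ is at most $Cs/r=C/n$. Hence
\begin{equation}\label{reg}
\max_{\overline D(z,s)}u\le\tilde u(z),\qquad(\tilde u-u)_Q\le C,\qquad\max_Q\tilde u-\min_Q\tilde u\le Cn\log n.
\end{equation}
In particular $\MO_Q(u)\le\MO_Q(\tilde u)+C$, and the first assertion follows.

For $0<\eta<1$, let $y(\eta)$ be the least $y$ such that $\{z\in Q:\tilde u(z)\le y\}$ has area at least $\eta r^2$. Fix an integer $i$ with $1\le i\le I:=\lceil\log_2n\rceil$. Choose an integer $k\le C_A\,i\log n$ with $2^{iJ+1}\vartheta^k\le n^{-A-1}$. Let $a$ be uniformly distributed in $Q^J$ and independent of $f_n$. Lemma \ref{key}, Fubini's theorem and Markov's inequality show the following. Outside an event of probability at most $n^{-A-1}$, either $f_n|_\ell\equiv0$ or
\begin{equation}\label{few}
\Prob_a\big[\text{\eqref{harnack} fails}\big]<2^{-iJ-1}.
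\end{equation}

Fix $f_n$ with $f_n|_\ell\not\equiv0$ that satisfies \eqref{few}, and let $G=\{z\in Q:\tilde u(z)\le y(2^{-i})\}$. Then $\Prob_a[a\in G^J]\ge2^{-iJ}$. We bound $\capa F_0$ from below by the energy of the average of the uniform measures on the circles $|z-a_j|=s/2$. This gives
$$\Gamma(a)\le\frac{\log4n}{J}+\frac1{J^2}\sum_{j\ne j'}\log\frac{2r}{|a_j-a_{j'}|}.$$
For fixed $z$, the mean of $\log(2r/|z-\cdot|)$ over $G$ is at most its mean over the disc of the same area centered at $z$, which is at most $Ci$. So the conditional expectation of $\Gamma(a)$ given $a\in G^J$ is at most $Ci$. Since $\Gamma\ge0$,
$$\Prob_a\big[a\in G^J,\ \Gamma(a)\le2Ci\big]\ge2^{-iJ-1}.$$
By \eqref{few}, some $a$ in this event satisfies \eqref{harnack}. For this $a$ we have $\max_Fu\le y(2^{-i})$ by \eqref{reg}. Since $\log n\le H$, we conclude that
\begin{equation}\label{quant}
\tilde u_Q-y(2^{-i})\le C_A\,i^2H.
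\end{equation}

Outside an event of probability at most $n^{-A}$, either $f_n|_\ell\equiv0$ or \eqref{quant} holds for all $i\le I$. The function $y$ is the increasing rearrangement of $\tilde u$. Using \eqref{reg} for $\eta<2^{-I}$, we get
$$\tfrac12\MO_Q(\tilde u)=\int_0^1\big(\tilde u_Q-y(\eta)\big)^+d\eta\le C_AH\sum_{i=1}^Ii^22^{-i}+C2^{-I}n\log n\le C_AH.$$
This proves the second assertion.
\end{proof}

\subsection{Mean Oscillation on Balls}

\begin{proof}[Proof of Theorem \ref{zeros}]
We have $\Prob[f_n\equiv0]\le\vartheta^{d_n}$. If $f_n\not\equiv0$, then $f_n|_\ell\not\equiv0$ for almost every coordinate line $\ell$.

Let $\mathbf Q=Q_1\times\dots\times Q_m$ be a cube in a large fixed ball containing $K$. Let $E_j$ denote averaging over $Q_j$ in the $j$th variable. The identity
$$u-u_{\mathbf Q}=\sum_{j=1}^mE_1\cdots E_{j-1}(u-E_ju)$$
bounds $\MO_{\mathbf Q}(u)$ by a sum of $m$ terms. The $j$th term is the average of $\MO_{Q_j}(u|_\ell)$ over the lines $\ell$ in the $j$th direction that meet $\mathbf Q$.

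Apply Proposition \ref{line} with $A'=A+2m+3$. By Fubini's theorem and Markov's inequality, except with probability $mn^{1-A'}$, the proportion of lines with $\MO_{Q_j}(u|_\ell)>C_{A'}H$ is at most $1/n$ in each direction. By the first assertion of that proposition, these lines contribute at most $C\log n$. So $\MO_{\mathbf Q}(u)\le CH$.

There are $O(n^{2m+1})$ such cubes with vertices in $n^{-1}\mathbb Z^{2m}$ and sides parallel to the real axes. Hence, with probability at least $1-n^{-A}$, we have $f_n\not\equiv0$ and the bound holds for all of them. For $E\subset E'$ one has $\MO_E(u)\le2\MO_{E'}(u)\vol(E')/\vol(E)$. It follows that $\MO_{B(x,r)}(u)\le CH$ whenever $x\in K$ and $1/n\le r\le1+\operatorname{diam}K$.

It remains to treat $r<\rho:=1/n$. On $B(x,4\rho)$ the function $n\varphi_e$ varies by $O(1)$. So there is a constant $c_x$ such that the psh function $v=\log|f_n|-c_x$ has $|v|_{B(x,4\rho)}\le CH$. Let $S(t)$ be the maximum of $v$ on $\overline B(x,t)$. Then $S(\rho)\ge-CH$, and $S(3\rho)\le CH$ by the submean inequality. Since $S$ is convex in $\log t$,
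$$S(3r)-S(r)\le S(3\rho)-S(\rho)\le CH.$$
Choose $x'\in\overline B(x,r)$ with $v(x')=S(r)$. Then $B(x,r)\subset B(x',2r)\subset B(x,3r)$, and so
$$\big(S(3r)-v\big)_{B(x,r)}\le4^m\big(S(3r)-v\big)_{B(x',2r)}\le4^m\big(S(3r)-S(r)\big)\le CH.$$
The function $S(3r)-v$ is nonnegative on $B(x,r)$, so this proves \eqref{bmo}.

If $\E|\xi|^\gamma<\infty$, then $\Prob[\max_j|c^n_j|>n^{(m+2)/\gamma}]=O(n^{-2})$. Taking $A=2$, we see that almost surely the left side of \eqref{bmo} is at most $C\log n$ for large $n$. For $\Phi$ supported in $B=B(x,r)$, the Poincar\'e--Lelong formula gives
$$\langle[Z_{f_n}]-n\,dd^c\varphi_e,\Phi\rangle=\int_B(u-u_B)\,dd^c\Phi,$$
and \eqref{rate} follows.
\end{proof}

\subsection{Sharpness}

\begin{example}[The rate]\label{ex1}
Let $\varphi=|z|^2/2$ and let $\xi$ be a standard complex Gaussian. Then $\varphi_e=\varphi$ on the unit ball, $\varphi_e=\frac12+\log|z|$ outside it, and
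$$K_n(z):=\sum_j|P^n_j(z)|^2=(n/\pi)^m\sum_{j\le n}(n|z|^2)^j/j!.$$
On the unit ball, $K_ne^{-2n\varphi_e}$ is comparable to $n^m$. Outside it, Stirling's formula places this function between $cn^{m-1/2}$ and $Cn^{m-1/2}/(1-|z|^{-2})$. The expectation of $\big|\log|f_n(z)|-\frac12\log K_n(z)\big|$ is a finite absolute constant. Therefore
$$\frac n{\log n}\Big\langle\frac1n[Z_{f_n}]-dd^c\varphi_e,\Phi\Big\rangle\longrightarrow\frac14\int_{B(0,1)}dd^c\Phi$$
in probability. The limit is nonzero for suitable test forms $\Phi$.
\end{example}

\begin{example}[The scale]\label{ex2}
Write $z=(z_1,z')$ and let $\varphi=\frac12|z_1|^2+\big((|z'|^2-1)^+\big)^2$, omitting the second term if $m=1$. The one-variable extremal function of $\frac12|z_1|^2$ is a competitor for $\varphi_e$, so $\varphi_e=\frac12|z_1|^2$ near $0$. Take the monomial ONB $e_j(z_1)\,b_\beta z'^\beta$, where
$$e_j(z_1)=\sqrt{n/\pi}\,(\sqrt nz_1)^j/\sqrt{j!},\qquad b_0\ge c,\qquad0<b_\beta\le C^{|\beta|+1}.$$
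Let $\xi$ take the values $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Put $k=\lfloor\frac1{10}\log n\rfloor$ and $\rho=\frac14\sqrt{k/n}$. With probability $2^{-k-1}$, the first nonzero coefficient among those with $\beta=0$ has index $j=k$. Almost surely this happens for infinitely many $n$.

Consider such an $n$, and let $|z_1|=\rho$, $|z'|\le n^{-1/3}$. Then
$$|e_k|\ge4^{-k}\sqrt{n/\pi},\qquad\sum_{j>k}|e_j|\le\tfrac13|e_k|,\qquad\sum_j|e_j|\le C\sqrt n\,e^{k/16}.$$
So the terms with $\beta\ne0$ add up to $O(n^{1/2-1/3}e^{k/16})=o(|e_k|)$. By Rouch\'e's theorem, $f_n(\cdot,z')$ has $k$ zeros in $D(0,\rho)$. On the other hand, the restriction of $n\,dd^c\varphi_e$ to this line gives $D(0,2\rho)$ mass $4n\rho^2=k/4$.

Take $\Phi=g(z_1/\rho)\,h(z'/\rho)\,dV(z')$ with fixed test functions $\one_{D(0,1)}\le g\le\one_{D(0,2)}$ and $0\le h\not\equiv0$. The left side of \eqref{rate} is then at least $c\rho^{2m}$ for infinitely many $n$. Thus equidistribution fails at the scale $\sqrt{\log n/n}$.
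\end{example}

\section{Zeros in the Bulk}\label{S5}

For $m\ge2$, the form $dd^c\varphi_e$ in Example \ref{ex2} is degenerate. Where $\mu$ has a density bounded below, the argument from mass to zeros of \cite{NV,SZ} can be localized, as was done on logarithmic scales in \cite{CZ}. For subgaussian coefficients it reaches the scales $r_n\gg n^{-1/2}(\log n)^{1/(2m)}$.

\begin{thm}\label{bulk}
Assume the hypotheses of Theorem \ref{mass}, condition {\rm(b)}, and $r_n\to0$. Let $U$ be an open set on which $\mu\ge c\,dV$ for some $c>0$, and let $K\subset U$ be compact. Then for every choice of bases, almost surely,
$$\sup_{x\in K}\MO_{B(x,r_n)}\big(\log|f_n|-n\varphi_e\big)=o(nr_n^2).$$
Consequently the left side of \eqref{rate} is $o(r_n^{2m+2})\|dd^c\Phi\|_\infty$, uniformly for $x\in K$ and $\Phi$ supported in $B(x,r_n)$.
\end{thm}

\begin{proof}
Put $R^2=nr_n^2$ and $v=\log|f_n|-n\varphi_e-\frac m2\log n$. We work in a compact neighborhood of $K$ in $U$, where $\varphi=\varphi_e$. By \eqref{submean} and \eqref{small}, almost surely $v\le C_3\log R$ there for large $n$.

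Fix $\delta\in(0,1)$. Condition (b) also holds for the radii $\delta r_n$. So for large $n$, every ball $B(y,\delta r_n)$ in this neighborhood has $M_n$-mass at least $c/2$ times its volume. It therefore contains a point $y'$ with $v(y')\ge-C$. The submean inequality for $\log|f_n|$ and the $\mathscr C^{1,1}$ bound on $\varphi_e$ give
$$v_{B(y',2\delta r_n)}\ge-C-C\delta^2R^2.$$
Hence the nonnegative function $C_3\log R-v$ has mean at most $C(\log R+\delta^2R^2)$ on $B(y,\delta r_n)$, with $C$ independent of $\delta$. Covering $B(x,r_n)$ by $O(\delta^{-2m})$ such balls gives the same bound for $\MO_{B(x,r_n)}(v)$. Divide by $R^2$, let $n\to\infty$, and then let $\delta\to0$ along a sequence. The last assertion follows from the Poincar\'e--Lelong formula as before.
\end{proof}

\end{document}
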